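\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Metering Cost of Dominant Strategies in Stochastic Resource Auctions with Two Classes of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aggregator must pair one of $N$ renewable generators with one of $M$ transmission operators. The output distributions and the transmission cost functions are private. Tang and Jain gave an auction for this problem with an efficient Nash equilibrium, but without dominant strategies. We determine how far their result can be improved, for risk-neutral players, independent outputs in $[0,1]$, and costs between zero and the value of the power. In their model, no dominant strategy auction guarantees a larger fraction of the optimal surplus than a uniformly random pair does. We then let the aggregator meter the generators between the bids and the award, obtaining i.i.d.\ readings. For $M\ge2$ and small $\varepsilon$, an additive loss of at most $\varepsilon$ requires $\Omega(\varepsilon^{-2}\log^2M)$ readings. This holds with one generator and quadratic costs, even though the loss is measured only when the generator reports its true distribution. We also construct a randomized auction with exactly dominant strategies and loss at most $\varepsilon$ that uses a fixed number $O(\varepsilon^{-2}\log(1/\varepsilon)\log^2(NM))$ of readings. It withholds the award with probability at most $\varepsilon$. Thus, for fixed $\varepsilon<1/2$ and $N$ at most polynomial in $M$, dominant strategies take $\Theta(\log^2M)$ readings, whereas $O(\log M)$ suffice to learn a good pair when incentives are ignored.
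\end{abstract}

\section{Introduction}

Wind and solar power are contracted before anyone knows how much will be produced. An aggregator who buys such power must therefore compare probability distributions, and these are known best to the generators. One feature of the problem works in the aggregator's favor. The output is eventually observed, so payments can depend on it. Tang and Jain \cite{TJ} used this to design \emph{stochastic resource auctions}, in which it is a dominant strategy for each generator to report its distribution.

The power must also be carried to the aggregator. Section V of \cite{TJ} adds a second class of players, the transmission system operators (TSOs), whose cost functions are private. The TSO-involved stochastic VCG (TSVCG) mechanism proposed there selects the best generator--TSO pair at a Nash equilibrium. However, a TSO's expected cost depends on the true distribution of the power it carries. A TSO who distrusts a generator's bid may therefore wish to distort its own. Tang and Jain point out this weakness of their mechanism, and leave unsettled whether another mechanism avoids it.

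This raises two questions. \emph{How much surplus can an auction guarantee if both classes must have dominant strategies? If the answer is poor, how much independent evidence about the generators is needed to repair it?} The natural evidence is a trial period: the bids are sealed, the generators are metered for some days, and then the contract is awarded.

\subsubsection*{Literature Survey}
Two-stage auctions for random power were developed further by Dahlin and Jain \cite{DJ}. Porter et al.\ \cite{PRST} studied task allocation with private failure probabilities, and found that dependencies among tasks obstruct efficient dominant strategy mechanisms. Jehiel et al.\ \cite{JMMZ} showed that, with generic multidimensional interdependent values, deterministic ex post implementable rules are constant. Our first theorem is in the same spirit, for dominant strategies, lotteries and output-contingent payments. Mezzetti \cite{Me} and Bergemann et al.\ \cite{BB} restore efficiency by using information that arrives after the allocation. As in TSVCG, truth-telling is then an equilibrium, and need not be a dominant strategy.

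The closest positive result is due to Dughmi et al.\ \cite{DHKN}. Given samples from $K$ distributions on $[0,1]$ with means $w_k$, they select $k$ with probability exactly proportional to $e^{\lambda w_k}$, using $O(\lambda^4K^2\log(\lambda K))$ samples in expectation. Such exponential weights can be supported by truthful payments \cite{HK}. Applied to our $NM$ pairs, this gives dominant strategies with a number of readings that is polynomial in $NM/\varepsilon$ in expectation and unbounded in the worst case.

Our construction also starts from exponential weights, and it borrows several other tools. Truthfulness comes from a convex potential \cite{Ro}, with payments estimated from scaled bids as in \cite{APTT,DHKN}. Reducing bias by a Taylor expansion around a pilot estimate, with independent batches in the different factors, is a known statistical technique; see Koltchinskii and Li \cite{KL}. The replica formula for derivatives of exponential weights is standard in spin glass theory \cite{Ta}, and the martingale argument for random permutations goes back to Maurey \cite{Ma}.

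In this paper, we first show that without metering the best guarantee is exactly a $1/(NM)$ fraction of the optimal surplus. Our main lower bound says that, with $M\ge2$ TSOs and $n\ge1$ i.i.d.\ readings, every dominant strategy auction loses $\Omega(\min\{1,\log M/\sqrt n\})$. Statistical error alone would give $\sqrt{\log M}$ in place of $\log M$. We then construct a randomized auction with a fixed metering period, which is allowed to withhold the award. For small loss $\varepsilon$ and $N$ at most polynomial in $M$, its number of readings is optimal up to a factor $O(\log(1/\varepsilon))$. The proofs of the three theorems are in the Appendix.

\section{Metered Stochastic Resource Auctions: Problem Statement}

There are $N$ generators and $M$ TSOs. The output $X_i\in[0,1]$ of GEN $i$ has a privately known distribution $F_i$, and the outputs are independent. TSO $j$ has a private measurable cost function $c_j$ with $0\le c_j(x)\le x$. Power is worth $1$ per unit. We often describe a TSO by its net value function $v_j(x):=x-c_j(x)$. The surplus of the pair $(i,j)$ and the optimal surplus are
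\[
w_{ij}:=\E[v_j(X_i)]\in[0,1],\qquad \OPT:=\max_{i,j}w_{ij}.
\]
A \emph{reading} is an independent copy $X^t=(X_1^t,\ldots,X_N^t)$ of the output vector $X$. The players cannot influence it.

\begin{definition}
An \emph{auction with $n$ readings} has four stages.
\begin{enumerate}
\item The players submit sealed bids $\hat F_i$ and $\hat c_j$.
\item The auctioneer observes readings $X^1,\ldots,X^n$.
\item The auctioneer awards the contract to at most one pair, possibly at random.
\item The output $X$ is realized. Payments are made, and may depend on everything observed so far. Their expectations are finite.
\end{enumerate}
\end{definition}

As in \cite{TJ}, a generator's payoff is the payment it receives. A TSO's payoff is its payment, less $c_j(X_i)$ if it wins with GEN $i$. The case $n=0$ is the model of \cite{TJ}, extended to allow lotteries and no award. We write $a_{ij}$ for the probability, over the readings and the lottery, that $(i,j)$ wins.

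\begin{definition}
An auction is \emph{dominant strategy incentive compatible (DSIC)} if a truthful bid maximizes each player's expected payoff, for all true types and all bids of the other players. Its \emph{loss} is the supremum of $\OPT-\sum_{i,j}a_{ij}w_{ij}$ over all type profiles, with truthful bids.
\end{definition}

Thus a TSO must prefer the truth even when $\hat F_i\ne F_i$, while the loss is measured only when $\hat F_i=F_i$. By the revelation principle, other sealed-bid formats with dominant strategies do no better. We will use the following standard consequence of the definition.

\begin{lemma}\label{lem:mono}
In a DSIC auction, fix all bids except that of TSO $j$. Fix true distributions under which all generators other than GEN $i$ produce zero. If $\E[v(X_i)]>\E[v'(X_i)]$, then $a_{ij}$ is at least as large when TSO $j$ bids $v$ as when it bids $v'$.
\end{lemma}

\begin{proof}
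Costs vanish at zero, and $X_i$ is independent of the award. Hence a TSO with cost $c$ bears the expected cost $a_{ij}\E[c(X_i)]$, whatever it bids. Adding the two incentive constraints between $v$ and $v'$ cancels the expected payments and gives $(a_{ij}(v)-a_{ij}(v'))\,\E[v(X_i)-v'(X_i)]\ge0$.
\end{proof}

\section{Two Lower Bounds for Dominant Strategy Auctions}

In \cite{TJ}, types are assumed to have finitely many parameters. Both of our bounds hold in that setting, with increasing convex costs. They apply to any type spaces that contain the families named in the statements.

\subsection{Auctions without Metering}

Consider the \emph{two-block tariffs}
\begin{equation}\label{eq:tariff}
c(x)=x-\min\{\kappa x,\mu\},\qquad 0<\mu<\kappa<1,
\end{equation}
whose marginal cost is $1-\kappa$ up to the load $\mu/\kappa$ and $1$ beyond it.

\begin{theorem}\label{thm:zero}
Suppose that the types include the tariffs \eqref{eq:tariff} and all distributions with at most one nonzero value. No DSIC auction without readings guarantees a fraction of $\OPT$ greater than $1/(NM)$. If $NM\ge2$, no deterministic one guarantees any positive fraction.
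\end{theorem}

\noindent\textbf{Remarks.} The bound is attained by ignoring the bids, choosing a uniformly random pair $(i,j)$, and paying $X_i$ to TSO $j$. So TSVCG cannot be strengthened to dominant strategies without losing all of its worst-case advantage over a lottery.

\subsection{Auctions with Metering}

For $\theta\in[1/4,3/4]$, let $F^\theta$ put mass $\theta$ on $1/2$ and mass $(1-\theta)/2$ on each of $0$ and $1$. Its mean is always $1/2$. Consider the \emph{quadratic costs}
\begin{equation}\label{eq:quad}
c(x)=\alpha x+\beta x^2,\qquad \alpha,\beta\ge0,\quad \alpha+\beta\le1.
\end{equation}
In the next theorem the auctioneer may also meter adaptively, deciding after each reading whether to take another.

\begin{theorem}\label{thm:lower}
Let $M\ge2$ and $n\ge1$. Suppose that the types include the costs \eqref{eq:quad}, the distributions $F^\theta$ and, if $N>1$, the zero output. Consider a DSIC auction whose expected number of readings is at most $n$, for all bids and true types.\\
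(i) Its loss is at least $c_0\min\{1,\ln M/\sqrt n\}$, where $c_0>0$ is an absolute constant.\\
(ii) If $M\to\infty$ and $n=o(\log^2M)$, there are truthful profiles at which $\OPT=1/2-o(1)$ and the auction's expected surplus is $o(1)$.
\end{theorem}

\noindent\textbf{Remarks.} 1. The proof arranges the TSOs on a ladder of about $\log M$ levels, with a gap of order $1/\sqrt n$ between levels. Each level is a constant factor rarer than the one below. Under a distribution that the readings cannot rule out, a type on a positive level is worse than a more common type one level down. Lemma~\ref{lem:mono} then limits its chance of winning. These limits hold at all levels together, so the auction loses a constant fraction of the whole height of the ladder.\\
2. Lemma~\ref{lem:mono} does not depend on how the payments are computed. Both theorems therefore remain true if the auctioneer learns the true distributions exactly after the award and uses them in the payments.

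\section{A Dominant Strategy Auction with a Fixed Metering Period}

If all TSOs are scored on the same readings, a TSO's chance of winning depends on the variance of its scores and on their correlation with those of its rivals. In general this violates Lemma~\ref{lem:mono}. Separate readings for each TSO would remove the correlation, but would multiply $n$ by $M$. Nor can exact exponential weights be sampled with a fixed $n$, since for $0$--$1$ outputs the award probabilities are polynomials in the means.

We instead compute each TSO's award probabilities from its own pilot estimate, in which it is separated from its rivals. A Taylor correction makes the result almost independent of the pilot. The probabilities computed for different TSOs then fit into a single lottery.

\subsection{Taylor Estimates}

Let $K:=NM\ge2$, and index the pairs by $k=(i,j)$. We call the $N$ pairs containing TSO $j$ \emph{column $j$}. Given $0<\varepsilon\le1/2$, set
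\[
\lambda:=\Big\lceil\frac{2\ln K}{\varepsilon}\Big\rceil,\quad
r:=\Big\lceil\log_2\frac8\varepsilon\Big\rceil,\quad
\eta:=2^{-r},\quad m:=2^{14}\lambda^2,\quad \ell:=rm,\quad n:=6\ell+1.
\]
For $y\in\R^K$, define
\[
\Lambda(y):=\frac1\lambda\ln\sum_ke^{\lambda y_k},\qquad
G_k(y):=\partial_k\Lambda(y)=e^{\lambda(y_k-\Lambda(y))}.
\]
For a smooth $f:\R^K\to\R$, a list $V=(V_1,\ldots,V_r)$ of vectors in $\R^K$, and $0\le s\le r$, let
\[
R_sf(y;V):=\frac1{s!}\binom rs^{-1}\sum_{\substack{A\subseteq\{1,\ldots,r\}\\|A|=s}}\nabla^sf(y)\big[(V_t-y)_{t\in A}\big],
\qquad T_sf:=R_0f+\cdots+R_sf.
\]
Here $\nabla^sf(y)$ is the $s$th derivative, viewed as a symmetric multilinear form. When all $V_t$ equal $\omega$, we write $(y;\omega)$ for $(y;V)$. Then $T_sf(y;\omega)$ is the usual Taylor polynomial of $f$ around $y$, evaluated at $\omega$.

\subsection{The Metered Exponential Weights (MEW) Mechanism}

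Let $\hat v_j(x):=x-\hat c_j(x)$. From the first $6\ell$ readings, form the score vectors $Z^1,\ldots,Z^{3\ell}\in[0,1]^K$ given by
\begin{equation}\label{eq:score}
Z^t_{ij}:=\hat v_j(X_i^{2t-1})\Big(1-\eta+\frac\eta2\,\hat v_j(X_i^{2t})\Big).
\end{equation}
Consider the following auxiliary experiment. Put the score vectors in a uniformly random order $Z^{\pi(1)},\ldots,Z^{\pi(3\ell)}$, and use them in three groups.
\begin{enumerate}
\item For $t\le\ell$ and each $k$, independently draw a bit $\xi_k^t$ that equals $1$ with probability $Z_k^{\pi(t)}$.
\item Let $B$ be the average of the next $\ell$ vectors.
\item Cut the last $\ell$ vectors into $r$ batches of size $m$, with averages $V_1,\ldots,V_r$.
\end{enumerate}
The \emph{pilot} of TSO $j$ is the vector $Y^j$ with $Y^j_k:=\ell^{-1}\sum_{t\le\ell}\xi_k^t$ in column $j$ and $Y^j_k:=B_k$ elsewhere. For $k$ in column $j$, let $Y^{j,k}$ be obtained from $Y^j$ by replacing the bit $\xi_k^1$ with an independent uniform variable on $[0,1]$.

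For $k=(i,j)$, average over the auxiliary experiment to obtain
\begin{equation}\label{eq:Q}
Q_k:=\E\big[T_{r-1}G_k(Y^j;V)+R_rG_k(Y^{j,k};V)\ \big|\ Z^1,\ldots,Z^{3\ell}\big].
\end{equation}
Using the last reading, award the contract to $(i,j)$ with probability
\begin{equation}\label{eq:award}
\Psi_{ij}(\hat v):=\frac{1-\eta+\eta\,\hat v_j(X_i^n)}{1+\eta}\,Q_{ij}.
\end{equation}
After $X$ is realized, a TSO $j$ who has won with GEN $i$ is reimbursed $\hat c_j(X_i)$. In addition, every TSO $j$ receives the bonus
\begin{equation}\label{eq:bonus}
b_j:=\int_0^1\sum_i\Psi_{ij}(\tau\hat v_j,\hat v_{-j})\,\hat v_j(X_i)\,\mathrm d\tau,
\end{equation}
computed from the same readings. The generators' bids are not used, and the generators receive no payment.

\begin{theorem}\label{thm:upper}
Let $NM\ge2$ and $0<\varepsilon\le1/2$. For all bids and readings, the numbers \eqref{eq:award} are nonnegative and their sum lies in $[1-\varepsilon,1]$. The MEW mechanism \eqref{eq:score}--\eqref{eq:bonus} is DSIC, has loss at most $\varepsilon$, and always takes
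\[
n=O\big(\varepsilon^{-2}\log(1/\varepsilon)\log^2(NM)\big)
\]
readings. A truthful player never has a negative payoff, and the expected payments do not exceed the expected value of the delivered power.
\end{theorem}

\noindent\textbf{Remarks.} 1. Any payments to the generators that ignore their bids can be added without affecting incentives.\\
2. The proof of incentive compatibility and of the loss bound uses only that $\hat v_j$ takes values in $[0,1]$. For $M=1$ it therefore applies to the single-agent multiple-urns problem of \cite{DHKN}, provided that the agent may be left without an urn with probability at most $\varepsilon$. It gives exact incentive compatibility with $O(\varepsilon^{-2}\log(1/\varepsilon)\log^2N)$ samples per urn in the worst case.\\
3. The theorem concerns the number of readings. We have not optimized the constants, and we do not claim that \eqref{eq:Q} can be evaluated in polynomial time.

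\subsection{Comparison of Metering Requirements}

Let $n^*(\varepsilon,N,M)$ be the least $n$ for which some DSIC auction with $n$ readings has loss at most $\varepsilon$. Theorems \ref{thm:lower} and \ref{thm:upper} give the following.

\begin{corollary}
Let $M\ge2$ and $N\le M^d$, where $d$ is fixed. For all $\varepsilon$ below an absolute constant,
\[
\Omega\big(\varepsilon^{-2}\log^2M\big)\le n^*(\varepsilon,N,M)\le O\big(\varepsilon^{-2}\log(1/\varepsilon)\log^2M\big).
\]
For every fixed $\varepsilon\in(0,1/2)$, we have $n^*(\varepsilon,N,M)=\Theta(\log^2M)$ as $M\to\infty$.
\end{corollary}

TSVCG needs no readings at its truthful equilibrium. A planner who knows the costs but has no forecasts can choose the pair with the best empirical surplus. By Hoeffding's lemma, this loses at most $\sqrt{\ln(NM)/(2n)}$. So, for fixed $\varepsilon<1/2$ and large $M$ in this range, a dominant strategy auctioneer holding perfect forecasts needs more readings than a planner holding none.

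\section{Conclusion}

We have measured the cost of strengthening the two-class auction of Tang and Jain to dominant strategies. Without metering, the best worst-case guarantee is that of a random pair. With i.i.d.\ readings taken after the bids, and with $N$ at most polynomial in $M$, the threshold is of order $\log^2M$. Well below it, every DSIC auction can lose almost all the surplus. Well above it, the additive loss of the MEW mechanism tends to zero.

Two gaps remain. We do not know whether the factor $\log(1/\varepsilon)$ is necessary for a fixed metering period. Our bounds also leave open the dependence on $N$ when $N$ is superpolynomial in $M$.

\appendix

\section*{Proof of Theorem \ref{thm:zero}}

\begin{proof}
Fix a pair $(i,j)$ and all bids except that of TSO $j$. With no readings, $a_{ij}$ does not depend on the true distributions. We first show that it is the same for all tariffs \eqref{eq:tariff}.

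Suppose that $\kappa>\kappa'$ and $\mu<\mu'$. The net value $\min\{\kappa x,\mu\}$ exceeds $\min\{\kappa'x,\mu'\}$ for small $x>0$, and is below it at $x=1$. Apply Lemma~\ref{lem:mono} twice, with $X_i$ constant at each of these two values. This gives $a_{ij}(\kappa,\mu)=a_{ij}(\kappa',\mu')$.

Now take any $(\kappa,\mu)$ in the open triangle $0<\mu<\kappa<1$, and choose $\delta>0$ such that $(\kappa+\delta,\mu-\delta)$ is also in the triangle. Every tariff at sup-distance less than $\delta$ from $(\kappa,\mu)$ has the same $a_{ij}$ as $(\kappa+\delta,\mu-\delta)$. So $a_{ij}$ is locally constant on a connected set, and hence constant.

Let $s\in(0,1)$. Let each GEN $i$ produce $s^{2i}$ with probability $s^{N-i}$ and zero otherwise, and let it bid truthfully. Give every TSO the tariff $(\kappa,\mu)=(1/2,s^{2N+1}/2)$. Some pair $(i,j)$ has $a_{ij}\le1/(NM)$. Change the type and bid of TSO $j$ to $(1/2,s^{2i}/2)$, which leaves $a_{ij}$ unchanged. For each generator $i'$, we now have
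\[
w_{i'j}=\tfrac12s^{N-i'+2\max\{i,i'\}}=\tfrac12s^{N+i+|i'-i|}.
\]
Pairs containing another TSO have surplus at most $s^{2N+1}/2$. Thus $(i,j)$ is optimal, and every other pair has surplus at most $s\cdot\OPT$. The auction obtains at most $(1/(NM)+s)\OPT$, and $s$ is arbitrary.

If the auction is deterministic and $NM\ge2$, we can choose a pair with $a_{ij}=0$. The bound then becomes $s\cdot\OPT$.
\end{proof}

\section*{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Choose $\beta,\rho\in(0,1/2]$, $\delta\in(0,1/4]$, an integer $L\ge1$ and a gap $g>0$ such that
\begin{equation}\label{eq:param}
g<\beta\delta/4,\qquad 2Lg\le1-\beta.
\end{equation}
All generators other than GEN 1 produce zero and say so. GEN 1 always bids $F^{1/2}$. Let $\Pr_0$, $\Pr_+$ and $\Pr_-$ denote probabilities when its true distribution is $F^{1/2}$, $F^{1/2+\delta}$ and $F^{1/2-\delta}$, respectively.

\emph{Change of measure.} The relative entropy of one reading under $\Pr_0$ with respect to $\Pr_\pm$ is $-\frac12\ln(1-4\delta^2)\le4\delta^2$. Fix the bids. By Wald's identity, the relative entropy of the history up to the award is at most $4\delta^2n$. By Pinsker's inequality, every event $E$ determined by the award satisfies
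\begin{equation}\label{eq:tv}
|{\Pr}_0(E)-{\Pr}_\pm(E)|\le\Delta:=\delta\sqrt{2n}.
\end{equation}

\emph{The ladder.} For each level $h=0,\ldots,L$, define a linear type and a quadratic type by
\[
v_h^{\rm lin}(x):=(\beta/4+2hg)x,\qquad v_h^{\rm quad}(x):=2hgx+\beta x(1-x).
\]
By \eqref{eq:param}, their costs have the form \eqref{eq:quad}. Under $F^\theta$, their surpluses are
\[
\beta/8+hg\qquad\text{and}\qquad\beta/8+hg+\beta(\theta-1/2)/4.
\]
So, for $h\ge1$, the type $v_{h-1}^{\rm quad}$ has strictly more surplus than $v_h^{\rm lin}$ under $\Pr_+$. Likewise, $v_{h-1}^{\rm lin}$ has strictly more surplus than $v_h^{\rm quad}$ under $\Pr_-$.

Draw the TSOs' types independently, and let them bid truthfully. Each type has level $h$ with probability $p_h$ proportional to $\rho^h$, and is linear or quadratic with equal probability. By averaging, \eqref{eq:tv} also holds for events determined by the types and the award.

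Let $A_j(v)$ be the probability under $\Pr_+$ that $(1,j)$ wins, given that TSO $j$ has type $v$. Let $E^{\rm lin}$ be the event that GEN 1 wins with a linear TSO of positive level, and define $E^{\rm quad}$ similarly. By Lemma~\ref{lem:mono} and $p_h=\rho p_{h-1}$,
\[
{\Pr}_+(E^{\rm lin})=\sum_j\sum_{h=1}^L\frac{p_h}2A_j(v_h^{\rm lin})
\le\rho\sum_j\sum_{h=1}^L\frac{p_{h-1}}2A_j(v_{h-1}^{\rm quad})\le\rho.
\]
The last step holds because at most one pair wins. The same argument gives $\Pr_-(E^{\rm quad})\le\rho$. Hence $\Pr_0(E^{\rm lin}\cup E^{\rm quad})\le2\rho+2\Delta$.

Under $\Pr_0$, all bids are truthful, and the auction's expected surplus is at most $\beta/8+Lg(2\rho+2\Delta)$. Since $p_L\ge\rho^L/2$, some TSO has level $L$ with probability at least $1-e^{-M\rho^L/2}$. So the expectation of $\OPT$ is at least $\beta/8+Lg(1-e^{-M\rho^L/2})$. It follows that at some truthful profile,
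\begin{equation}\label{eq:master}
\OPT-\sum_{i,j}a_{ij}w_{ij}\ \ge\ Lg\big(1-e^{-M\rho^L/2}-2\rho-2\Delta\big).
\end{equation}

\emph{Part (i).} Take $\beta=1/2$, $\rho=1/8$ and $\delta=1/(8\sqrt{2n})$, so that $\Delta=1/8$.

If $M\ge64$, take $L=\lfloor\log_8M\rfloor-1\ge\frac13\log_8M$ and $g=\min\{\delta/16,1/(4L)\}$. Then \eqref{eq:param} holds and $M\rho^L\ge8$. By \eqref{eq:master}, the loss is at least $Lg/4=\min\{L\delta/64,1/16\}$, as required.

If $2\le M<64$, take $L=2$ and $g=\delta/16$. Give all TSOs other than TSO 1 the type $v_1^{\rm lin}$. Write $a_0(v)$ and $a_\pm(v)$ for the probabilities that $(1,1)$ wins when TSO 1 bids $v$. By \eqref{eq:tv} and Lemma~\ref{lem:mono},
\[
a_0(v_2^{\rm lin})\le a_+(v_1^{\rm quad})+\Delta\le a_-(v_1^{\rm quad})+3\Delta\le a_0(v_0^{\rm lin})+4\Delta.
\]
When TSO 1 has type $v_2^{\rm lin}$, the auction loses at least $g(1-a_0(v_2^{\rm lin}))$. When it has type $v_0^{\rm lin}$, the auction loses at least $g\,a_0(v_0^{\rm lin})$. These add up to at least $g/2$, so the loss is at least $\delta/64$. Since $M$ is bounded, this proves (i).

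\emph{Part (ii).} Let $\sigma:=(\sqrt n/\ln M)^{1/4}$, which tends to zero. Take
\[
\beta=\rho=\sigma,\qquad\delta=\frac{\sigma}{\sqrt{2n}},\qquad
L=\Big\lfloor\frac{\ln M}{2\ln(1/\sigma)}\Big\rfloor,\qquad g=\frac{1-\sigma}{2L}.
\]
Since $\sigma\ge(\ln M)^{-1/4}$, we have $L\to\infty$. For large $M$,
\[
g\le\frac{2\ln(1/\sigma)}{\ln M}=\frac{2\sigma^4\ln(1/\sigma)}{\sqrt n}<\frac{\sigma^2}{4\sqrt{2n}}=\frac{\beta\delta}4,
\]
so \eqref{eq:param} holds. Also $M\rho^L\ge\sqrt M$ and $\Delta=\sigma$. The right side of \eqref{eq:master} is therefore $1/2-o(1)$. As $\OPT\le\E[X_1]=1/2$ and surpluses are nonnegative, (ii) follows.
\end{proof}

\section*{Proof of Theorem \ref{thm:upper}}

Throughout, $\|\cdot\|$ denotes the sum of the absolute values of the coordinates. Note that $r\ge4$ and $\eta\le\varepsilon/8$. We use Hoeffding's lemma: a centered random variable $\zeta$ confined to an interval of length $d$ satisfies $\ln\E e^\zeta\le d^2/8$.

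Fix the bids and the true distributions, and put
\[
\hat w_{ij}:=\E[\hat v_j(X_i)],\qquad\phi(u):=(1-\eta)u+\eta u^2/2,\qquad\omega_k:=\phi(\hat w_k).
\]
The score vectors are i.i.d.\ with mean $\omega$. Differentiating the definition of $R_s$, with $R_{-1}:=0$, gives
\begin{equation}\label{eq:ident}
\begin{gathered}
\partial_{y_k}R_sf=(R_s-R_{s-1})\partial_kf,\qquad\partial_{y_k}T_sf=R_s\partial_kf,\\
\partial_{\omega_k}R_sf(y;\omega)=R_{s-1}\partial_kf(y;\omega).
\end{gathered}
\end{equation}

We need the same estimates in two settings: conditionally on the readings, for feasibility, and unconditionally, for incentives. Call a random pair $(y;V)$ \emph{concentrated at} a fixed vector $z$ if, for all $\alpha_0,\ldots,\alpha_r\in\R^K$,
\begin{equation}\label{eq:conc}
\ln\E\exp\Big(\langle\alpha_0,y-z\rangle+\sum_{t=1}^r\langle\alpha_t,V_t-z\rangle\Big)
\le\frac{\|\alpha_0\|^2+2\|\alpha_0\|}\ell+\sum_{t=1}^r\frac{\|\alpha_t\|^2}m.
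\end{equation}
In that case $(z;V)$ is also concentrated at $z$.

\begin{lemma}\label{lem:conc}
Let $y$ be a random vector whose coordinates always lie within $2/\ell$ of those of $Y^j$.\\
(a) Conditionally on any values of the readings, $(y;V)$ is concentrated at $\bar z:=(3\ell)^{-1}\sum_tZ^t$.\\
(b) Unconditionally, $(y;\omega)$ is concentrated at $\omega$.
\end{lemma}

\begin{proof}
Replacing $y$ with $Y^j$ changes the exponent by at most $2\|\alpha_0\|/\ell$. So it suffices to prove \eqref{eq:conc} for $Y^j$, without that term.

For (b), $\langle\alpha_0,Y^j-\omega\rangle$ is a sum of $2\ell$ independent centered terms, each confined to an interval of length $\|\alpha_0\|/\ell$. Hoeffding's lemma gives the bound $\|\alpha_0\|^2/(4\ell)$.

For (a), first condition on $\pi$ as well. By Hoeffding's lemma, replacing the bits with their means costs at most $\|\alpha_0\|^2/(8\ell)$. The remaining exponent is $S=\sum_{t=1}^{3\ell}\langle d_t,Z^{\pi(t)}-\bar z\rangle$, where the $d_t$ are fixed vectors with
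\[
\sum_{t=1}^{3\ell}\|d_t\|^2\le\frac{\|\alpha_0\|^2}\ell+\sum_{t=1}^r\frac{\|\alpha_t\|^2}m.
\]
Relabel the positions so that $\|d_t\|$ is nonincreasing, and reveal $\pi(1),\pi(2),\ldots$ in turn. Let $\bar d_t$ be the average of the vectors $d_{t'}$ with $t'>t$. Given $\pi(1),\ldots,\pi(t-1)$, the conditional mean of $S$ after $\pi(t)$ is revealed is a constant plus $\langle d_t-\bar d_t,Z^{\pi(t)}\rangle$. It is therefore confined to an interval of length $2\|d_t\|$. The last step reveals nothing new. Since $\E S=0$, applying Hoeffding's lemma at each step gives $\ln\E e^S\le\frac12\sum_t\|d_t\|^2$. Adding the two contributions proves (a).
\end{proof}

A \emph{monomial} is a product of one, two or three of the functions $G_k$, with repetitions allowed. The next lemma gives relative error bounds with no dependence on $K$.

\begin{lemma}\label{lem:taylor}
Let $(y;V)$ be concentrated at $z$, let $f$ be a monomial, and let $1\le s\le r$. Then
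\begin{align}
\E|R_sf(y;V)|&\le4^{-s}f(z),\label{eq:R}\\
\E|T_sf(y;V)-T_sf(z;V)|&\le(s+1)4^{-s-1}f(z).\label{eq:T}
\end{align}
\end{lemma}

\begin{proof}
Put $V_{r+1}:=z$ and $y_\tau:=z+\tau(y-z)$ for $\tau\in[0,1]$. Let $1\le s\le r+1$. Take distinct indices $t_1,\ldots,t_s\le r+1$ and constants $\gamma_p\in[-1,1]$, and set $h_p:=V_{t_p}-z+\gamma_p(y-z)$. We claim that
\begin{equation}\label{eq:claim}
\E\big|\nabla^sf(y_\tau)[h_1,\ldots,h_s]\big|\le s!\,4^{-s}f(z).
\end{equation}

Let $e_k$ denote the standard basis vectors. The derivative of a product $G_{k_1}\cdots G_{k_q}$ in the direction $h$ is
\[
\lambda\sum_{k_{q+1}}G_{k_1}\cdots G_{k_{q+1}}\,\big\langle e_{k_1}+\cdots+e_{k_q}-q\,e_{k_{q+1}},\,h\big\rangle.
\]
Write $f=G_{k_1}\cdots G_{k_d}$ with $d\le3$, and apply this formula $s$ times. At step $p$ we have $q=d+p-1\le3p$. Dividing the $p$th factor by $p$, we obtain
\begin{equation}\label{eq:replica}
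\frac{\nabla^sf(y_\tau)[h_1,\ldots,h_s]}{s!}
=\sum_{k_{d+1},\ldots,k_{d+s}}\ \prod_{q=1}^{d+s}G_{k_q}(y_\tau)\prod_{p=1}^s\lambda\langle u_p,h_p\rangle,
\end{equation}
where $u_p$ depends only on the indices and $\|u_p\|\le6$.

Fix the indices. Convexity of $\Lambda$ gives $G_k(y_\tau)\le G_k(z)\exp(\lambda\tau\langle e_k-G(z),y-z\rangle)$. Hence
\[
\prod_qG_{k_q}(y_\tau)\le e^{\lambda\langle u_0,y-z\rangle}\prod_qG_{k_q}(z)
\]
for a fixed vector $u_0$ with $\|u_0\|\le2(s+3)\le8s$. Next, $|x|\le\cosh(8x)/8$ for all real $x$. So $\prod_p|\lambda\langle u_p,h_p\rangle|$ is at most $8^{-s}$ times the average, over all choices of signs, of $\exp(8\lambda\sum_p\pm\langle u_p,h_p\rangle)$.

For each choice of signs, the combined exponent has the form in \eqref{eq:conc}, with $\|\alpha_0\|\le56\lambda s$. At most $s$ of the other $\alpha_t$ are nonzero, and each has norm at most $48\lambda$. Since $s\le2r$ and $\ell=rm$, the right side of \eqref{eq:conc} is at most
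\[
(2\cdot56^2+112+48^2)\,\frac{\lambda^2s}m=\frac{8688}{2^{14}}\,s<s\ln2.
\]
So each term of \eqref{eq:replica} has expected absolute value at most $4^{-s}\prod_qG_{k_q}(z)$. Summing, and using $\sum_kG_k=1$, proves \eqref{eq:claim}.

Taking $\tau=1$ and all $\gamma_p=-1$ gives \eqref{eq:R}. By \eqref{eq:ident}, the derivative of $T_sf(y_\tau;V)$ in $\tau$ is the average, over sets $A$ of size $s$, of
\[
\frac1{s!}\nabla^{s+1}f(y_\tau)\big[(V_t-y_\tau)_{t\in A},\,y-z\big].
\]
Apply \eqref{eq:claim} with $s+1$ directions, using the index $r+1$ for the last one. Integrating over $\tau$ gives \eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The bound on $n$ follows from the choice of parameters. The rest of the proof has five steps.

\emph{Step 1: the lottery is feasible.} Condition on the readings, and let $\bar Q_k:=\E\,T_{r-1}G_k(\bar z;V)$. Since $T_{r-1}$ is linear and $\sum_kG_k=1$, we have $\sum_k\bar Q_k=1$. Lemmas \ref{lem:conc}(a) and \ref{lem:taylor} give
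\[
\bar Q_k\ge\Big(1-\sum_{s\ge1}4^{-s}\Big)G_k(\bar z)=\tfrac23G_k(\bar z),\qquad
|Q_k-\bar Q_k|\le(r+1)4^{-r}G_k(\bar z)\le\eta G_k(\bar z).
\]
Hence $Q_k\ge0$ and $|\sum_kQ_k-1|\le\eta$. By \eqref{eq:award}, $\Psi_k\ge0$ and
\[
1\ge\sum_k\Psi_k\ge\frac{(1-\eta)^2}{1+\eta}\ge1-3\eta\ge1-\varepsilon.
\]

\emph{Step 2: each TSO's award probabilities form a gradient.} From now on, expectations include the readings. Fix $j$, and abbreviate $Y^j$ and $Y^{j,k}$ to $Y$ and $Y^k$.

The permuted score vectors are i.i.d. Thus $B,V_1,\ldots,V_r$ are independent of each other and of the bits. The bits $\xi_k^t$ in column $j$ are independent Bernoulli variables with means $\omega_k$; here we use the independence of the generators. The other columns of $Y$ do not involve TSO $j$'s bid. Consequently,
\[
P(\omega_{\cdot j}):=\E\,T_r\Lambda(Y;\omega)
\]
is a polynomial in column $j$ of $\omega$, and its coefficients do not depend on TSO $j$'s bid.

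Let $k,k'$ lie in column $j$, and let $f$ be smooth. Differentiating $\E f(Y)$ with respect to the mean of the single bit $\xi_k^1$ gives the expected difference between the values of $f$ at $\xi_k^1=1$ and at $\xi_k^1=0$. This equals $\ell^{-1}\E\,\partial_kf(Y^k)$. Summing over the bits, we get
\begin{equation}\label{eq:bits}
\partial_{\omega_k}\E f(Y)=\E\,\partial_kf(Y^k),\qquad
\partial_{\omega_{k'}}\E f(Y^k)=\chi\,\E\,\partial_{k'}f(Y^{kk'}).
\end{equation}
Here $Y^{kk'}$ is obtained from $Y^k$ by replacing one remaining bit of coordinate $k'$ with a new uniform variable. The factor $\chi$ is $1-1/\ell$ if $k=k'$, and $1$ otherwise.

By \eqref{eq:ident} and \eqref{eq:bits},
\begin{equation}\label{eq:grad}
\partial_kP=\E\big[T_{r-1}G_k(Y;\omega)+R_rG_k(Y^k;\omega)\big]=\E Q_k.
\end{equation}
The last equality holds because the expression in \eqref{eq:Q} is affine in each $V_t$, and the $V_t$ are independent of each other and of the pilots, with mean $\omega$. Lemmas \ref{lem:conc}(b) and \ref{lem:taylor} also give
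\begin{equation}\label{eq:close}
|\partial_kP-G_k(\omega)|\le(r+1)4^{-r}G_k(\omega)\le\eta G_k(\omega).
\end{equation}
The proof of Lemma~\ref{lem:conc}(b) applies to any means of the bits. So \eqref{eq:close} and the estimates below hold for all $\omega_{\cdot j}\in[0,1]^N$.

For $u\in[0,1]^N$, define $\Phi(u):=P(\phi(u_1),\ldots,\phi(u_N))/(1+\eta)$. The last reading is independent of $Q_k$, and $\phi'(u)=1-\eta+\eta u$. Hence
\begin{equation}\label{eq:potential}
(a_{1j},\ldots,a_{Nj})=\nabla\Phi(\hat w_{\cdot j}).
\end{equation}

\emph{Step 3: $\Phi$ is convex.} Let $H:=\partial_k\partial_{k'}\Lambda=\lambda(\mathbf 1_{k=k'}G_k-G_kG_{k'})$. Differentiate \eqref{eq:grad} using \eqref{eq:ident} and \eqref{eq:bits}. With the argument $\omega$ suppressed, this gives
\begin{equation}\label{eq:hess}
\partial_{k'}\partial_kP=\E\big[T_{r-2}H(Y)+R_{r-1}H(Y^{k'})+R_{r-1}H(Y^k)+\chi\,(R_r-R_{r-1})H(Y^{kk'})\big].
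\end{equation}
If $\chi$ is replaced with $1$ and every pilot with $Y$, the right side becomes $\E\,T_rH(Y)$. We bound the effect of these replacements.

Let $W_{kk'}:=\mathbf 1_{k=k'}G_k(\omega)+G_k(\omega)G_{k'}(\omega)$. For a linear combination $\sum_\nu\gamma_\nu f_\nu$ of monomials, call $\sum_\nu|\gamma_\nu|f_\nu(\omega)$ its \emph{size}. Then $H$ has size $\lambda W_{kk'}$. Since $\partial_pG_k=\lambda G_k(\mathbf 1_{p=k}-G_p)$, each $\partial_pH$ is a combination of size at most $4\lambda^2W_{kk'}$. By \eqref{eq:R}, replacing $\chi$ costs at most $5\cdot4^{-r}\lambda W_{kk'}/\ell$.

Each modified pilot is reached from $Y$ by at most two moves. Each move is along a fixed coordinate $p\in\{k,k'\}$ and has length at most $1/\ell$. Lemma~\ref{lem:conc}(b) applies at every fixed fraction of a move, and the derivative of $R_sH$ along it is $(R_s-R_{s-1})\partial_pH$. For $s\in\{r-1,r\}$, replacing the pilot in $R_sH$ therefore costs at most
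\[
\frac2\ell\,(4^{-s}+4^{1-s})\,4\lambda^2W_{kk'}\le\frac{160\lambda^2}\ell\,4^{-r}W_{kk'}.
\]
There are four such replacements in \eqref{eq:hess}. Since $\ell\ge645\lambda^2$,
\begin{equation}\label{eq:hesserr}
|\partial_{k'}\partial_kP-\E\,T_rH(Y)|\le4^{-r}W_{kk'}=\eta^2W_{kk'}.
\end{equation}

Let $x\in\R^K$ be supported on column $j$, and put $D(x):=\sum_kG_k(\omega)x_k^2$. The function
\[
x^\top\nabla^2\Lambda\,x=\frac\lambda2\sum_{p,p'}(x_p-x_{p'})^2G_pG_{p'}
\]
is a nonnegative combination of monomials. By \eqref{eq:T}, $\E\,T_rf(Y)\ge0$ for every monomial $f$. So the matrix with entries $\E\,T_rH(Y)$ is positive semidefinite. By \eqref{eq:hesserr} and the Cauchy--Schwarz inequality,
\[
x^\top\nabla^2P\,x\ge-\eta^2\Big(D(x)+\Big(\sum_kG_k(\omega)|x_k|\Big)^2\Big)\ge-2\eta^2D(x).
\]
Finally, $0\le\phi'\le1$ and $\phi''=\eta$ on $[0,1]$. The chain rule and \eqref{eq:close} give
\[
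(1+\eta)\,x^\top\nabla^2\Phi\,x\ge\big(-2\eta^2+\eta(1-\eta)\big)D(x)\ge0.
\]

\emph{Step 4: incentives and payments.} The generators' bids affect nothing, so truth-telling is dominant for them. For TSO $j$, write $w$ and $\hat w$ for $w_{\cdot j}$ and $\hat w_{\cdot j}$. The output $X$ is independent of the readings, and \eqref{eq:potential} applies to each bid $\tau\hat v_j$ with the same $\Phi$. Hence
\[
\E b_j=\int_0^1\langle\nabla\Phi(\tau\hat w),\hat w\rangle\,\mathrm d\tau=\Phi(\hat w)-\Phi(0).
\]
Since $\hat c_j-c_j=v_j-\hat v_j$, the expected payoff of TSO $j$ is
\[
\langle\nabla\Phi(\hat w),w-\hat w\rangle+\Phi(\hat w)-\Phi(0).
\]
By convexity, this is at most $\Phi(w)-\Phi(0)$, which is the expected payoff of the truthful bid. The true distributions and the other bids were arbitrary, so the mechanism is DSIC.

A truthful TSO's realized payoff is $b_j\ge0$. Convexity also gives $\E b_j\le\langle\nabla\Phi(\hat w),\hat w\rangle=\sum_ia_{ij}\hat w_{ij}$. Adding the reimbursement, the expected payment to TSO $j$ is at most $\sum_ia_{ij}\E[X_i]$. Summing over $j$ proves the claim about total payments.

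\emph{Step 5: the loss.} With truthful bids, $\omega_k=\phi(w_k)\in[w_k-\eta,w_k]$. By \eqref{eq:close} and \eqref{eq:potential}, $a_k\ge(1-3\eta)G_k(\omega)$. The entropy of $G(\omega)$ equals $\lambda(\Lambda(\omega)-\langle G(\omega),\omega\rangle)$ and is at most $\ln K$. Since $\Lambda(\omega)\ge\max_k\omega_k\ge\OPT-\eta$,
\[
\sum_ka_kw_k\ \ge\ \langle G(\omega),\omega\rangle-3\eta\ \ge\ \OPT-\frac{\ln K}\lambda-4\eta\ \ge\ \OPT-\varepsilon.\qedhere
\]
\end{proof}

\end{document}
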